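\documentclass{article}
\usepackage[a4paper,centering,textheight=220mm,textwidth=135mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{construction}[definition]{Construction}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hspace*{\fill}$\blacksquare$\end{trivlist}}

\newcommand{\inc}{\mbox{\bf in}}
\newcommand{\exc}{\mbox{\bf out}}
\newcommand{\und}{\mbox{\bf und}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CN}{\mathcal{N}}

\begin{document}
\title{Independent Probabilities on Symmetric Argumentation Networks.\\ Universality and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
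\maketitle

\begin{abstract}
If arguments are read as independent events, an argumentation network becomes a system of equations: each argument is exactly as probable as the failure of all its attackers. This is Method~1 of Gabbay and Rodrigues. Its solutions give all the preferred labellings, but only some of the complete ones. We ask which ones, for finite symmetric networks without self-attacks or weights.

One might expect a simple answer. Dung's semantics is easy on these networks, no argument can act on another without being acted on in return, and the solutions obey a conservation law.

We show that these networks are nevertheless universal. A subset of $(0,1)^k$ is the set of values taken by $k$ arguments in the all-undecided solutions of a symmetric network if and only if it is semialgebraic over $\QQ$. Deciding whether the grounded labelling comes from a solution is complete for the existential theory of the reals. Both results hold for bipartite networks with at most three attackers per argument, and the decision problem is still NP-hard when the pathwidth is also bounded by a suitable constant. For symmetric networks whose undecided part has $\kappa$ independent cycles, we decide the problem in time $2^{O(\kappa)}$ plus a polynomial. The order of this exponent is optimal under the Exponential Time Hypothesis.
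\end{abstract}

\section{Introduction}

This paper is about what the assumption of independence does to the semantics of abstract argumentation. Let $\langle S,R\rangle$ be a finite network \cite{dung} and let $Att(x)$ be the set of attackers of $x$. Gabbay and Rodrigues \cite{GR} treat the arguments as propositional atoms and look for probabilities satisfying
\[
P(x)=P\Big(\bigwedge_{y\in Att(x)}\neg y\Big),\qquad x\in S. \tag{E1}
\]
In their Method~2, $P$ may be any distribution on models. In their Method~1 the atoms are independent, and (E1) turns into the system Eq$_{\rm inv}$ of \cite{gabbay}:
\[
P(x)=\prod_{y\in Att(x)}(1-P(y)),\qquad x\in S. \tag{E2}
\]

\begin{definition}
A {\em Method 1 probability} is a solution $P:S\to[0,1]$ of {\rm (E2)}. It labels $x$ as \inc\ if $P(x)=1$, as \exc\ if $P(x)=0$, and as \und\ otherwise. A labelling which arises in this way is {\em realisable}. We call $P$ {\em undecided} if all its values lie in $(0,1)$.
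\end{definition}

Recall that a labelling is complete when an argument is \inc\ exactly if all its attackers are \exc, and \exc\ exactly if some attacker is \inc. It is known \cite[Theorems 2.2 and 2.3]{GR} that
\[
\mbox{preferred}\ \subseteq\ \mbox{realisable}\ \subseteq\ \mbox{complete}.
\]
Every complete labelling can be obtained by Method~2, and by independent probabilities if an arbitrarily small error is allowed in (E2) \cite[Theorems 3.12 and 4.5]{GR}. Some complete labellings are not realisable, however, and \cite{GR} does not say how to recognise them.

The example given there uses a self-attack. Let us remove this source of trouble, and one-way attacks as well. Call a network {\em symmetric} if $R$ is symmetric and irreflexive, so that it is just an undirected simple graph. Its preferred extensions are the maximal independent sets \cite{CDM}. If it has no isolated argument, its grounded labelling is \und\ everywhere.

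\begin{example}\rm
For a single edge $a$--$b$, any $P(a)\in(0,1)$ with $P(b)=1-P(a)$ realises the grounded labelling. For the path $a$--$b$--$c$ we get $P(a)=P(c)=1-P(b)$, hence $P(b)=P(b)^2$. Here the grounded labelling is not realisable.
\end{example}

Our question is: {\em which complete labellings of a symmetric network are realisable, and with which probabilities?} We obtain the following answers.

\paragraph{The probabilities.}
Select $k$ arguments and record their values in all undecided Method~1 probabilities. The sets obtained in this way from symmetric networks are exactly the subsets of $(0,1)^k$ that are semialgebraic over $\QQ$ (Theorem~\ref{thm:univ}). In particular, arbitrary networks give no further sets.

\paragraph{The labellings.}
Realisability is $\ER$-complete, that is, polynomial-time equivalent to the solvability of polynomial equations over the reals. This holds already for the grounded labelling of a symmetric bipartite network with all degrees two or three (Theorem~\ref{thm:hard}). So realisable labellings have no characterisation by short, efficiently checkable certificates, unless $\mathrm{NP}=\ER$. Theorem~\ref{thm:alg} gives an algorithm which is exponential only in the number of independent cycles.

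\medskip
With one-way attacks, (E2) supplies gates for complement and product, and one can build circuits from them. In a symmetric network each gate disturbs its own inputs, and we need another approach. Section~2 studies paths. Section~3 uses them to simulate linear equations with symmetric coefficients of either sign. Section~4 builds a device which enforces an equation while having no net effect on the quantities in it, and Section~5 draws the consequences for complexity. Related work is discussed in Section~6.

\section{The equations of a symmetric network}

We first dispose of the decided arguments. This observation is implicit in \cite[Theorem 1.2]{GR2}.

\begin{lemma}\label{lem:und}
A complete labelling $\lambda$ of a network is realisable if and only if the subnetwork induced by its \und\ arguments is empty or has an undecided Method~1 probability.
\end{lemma}

\begin{proof}
Give the value $1$ to the \inc\ arguments and $0$ to the \exc\ arguments. By completeness, their equations hold whatever the other values are. An attacker of an \und\ argument is either \und, or is \exc\ and contributes the factor $1$. So the remaining equations are those of the subnetwork.
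\end{proof}

From now on we work with undecided probabilities, on a logarithmic scale. Define the {\em strength} of $v$ to be $t_v=-\ln(1-P(v))\in(0,\infty)$, and put
\[
\phi(t)=-\ln(1-e^{-t}).
\]
The function $\phi$ is a decreasing bijection of $(0,\infty)$, is its own inverse, and has the unique fixed point $\ln2$. It is strictly convex, since $\phi''(t)=e^t/(e^t-1)^2$. The inequalities $a<\phi(b)$, $b<\phi(a)$ and $e^{-a}+e^{-b}>1$ are equivalent.

Since $\phi(t_v)=-\ln P(v)$, equation (E2) for a symmetric network with adjacency matrix $A$ becomes
\[
\phi(t_v)=\sum_u A_{vu}t_u. \tag{E3}
\]
It is convenient to allow {\em multigraphs}, where $A$ is a symmetric matrix of non-negative integers with zero diagonal. Degrees are counted with multiplicity. A {\em solution} of a multigraph always means a solution of (E3) with all $t_v\in(0,\infty)$. When no confusion can arise we use the name of a vertex for its strength.

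\begin{remark}\label{rem:cons}\rm
Symmetry does restrict the solutions. With $z_v=1-P(v)$, system (E2) reads $1-z_v=\prod_u z_u^{A_{vu}}$. These are Nahm's equations \cite{nahm,zagier}, and a standard calculation from that subject applies. Let
\[
L(x)=-\frac12\int_0^x\Big(\frac{\ln(1-y)}{y}+\frac{\ln y}{1-y}\Big)\,dy
\]
be the Rogers dilogarithm and let $f_v=\phi(t_v)$. Then $dL(P(v))=\frac12(f_v\,dt_v-t_v\,df_v)$. The sum of these terms vanishes when $f=At$ with $A$ symmetric. Hence $\sum_vL(P(v))$ is constant along every differentiable path of solutions.

Now consider two mutually attacking arguments which both attack a third \cite[Example 3.4]{GR}. The undecided probabilities are $(x,\,1-x,\,x(1-x))$. Here $L(x)+L(1-x)$ is constant and $L(x(1-x))$ is not. A symmetric network can therefore reproduce this curve only with the help of further arguments which restore the balance.
\end{remark}

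\begin{lemma}\label{lem:easy}
\begin{enumerate}
\item A regular graph of degree $d\geq1$ has a solution.
\item A graph in which a vertex of degree one is adjacent to a vertex of larger degree has no solution.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), give every vertex the probability $x\in(0,1)$ with $x=(1-x)^d$. For (2), let $u$ have $v$ as its only neighbour. The equation of $u$ gives $t_u=\phi(t_v)$, whereas the equation of $v$ gives $\phi(t_v)>t_u$.
\end{proof}

The next lemma is our basic tool. It describes a path $p,r,s$ whose ends have outside neighbours of total strengths $a$ and $b$. We call such a path a {\em bridge}. The calculation is a form of the classical five-periodicity of the recurrence $1-z_i=z_{i-1}z_{i+1}$; see \cite{zagier}.

\begin{lemma}\label{lem:bridge}
Let $a,b>0$. The equations
\[
\phi(p)=a+r,\qquad \phi(r)=p+s,\qquad \phi(s)=r+b
\]
have a positive solution if and only if $a<\phi(b)$. It is then unique, and
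\[
p=\phi(a)-b,\qquad s=\phi(b)-a.
\]
\end{lemma}

\begin{proof}
Put $\alpha=e^{-a}$, $\beta=e^{-b}$ and $\rho=e^{-r}$. The outer equations say that $e^{-p}=1-\alpha\rho$ and $e^{-s}=1-\beta\rho$. The middle one becomes $1-\rho=(1-\alpha\rho)(1-\beta\rho)$. As $\rho\neq0$, this means
\[
\rho=\frac{\alpha+\beta-1}{\alpha\beta}=1-\frac{(1-\alpha)(1-\beta)}{\alpha\beta}.
\]
This number lies in $(0,1)$ exactly when $\alpha+\beta>1$. In that case $p$ and $s$ are positive, with $e^{-p}=(1-\alpha)/\beta$ and $e^{-s}=(1-\beta)/\alpha$.
\end{proof}

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item Let $v,h,p,r,s,v'$ be a path whose four inner vertices have no other edges. Given the strengths of $v,h,v'$, the four inner equations can be satisfied if and only if $v=v'$ and $h<\phi(v)$. The values $p,r,s$ are then unique, and $h+s=\phi(v)$.
\item Divide the edges at a vertex $v$ of a multigraph into two non-empty classes. Attach a new path $v,h,p,r,s,v'$ and move the second class from $v$ to $v'$. Then restriction to the old vertices is a bijection from the solutions of the new multigraph to those of the old one.
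\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma~\ref{lem:bridge}, the equations of $p,r,s$ are solvable exactly when $h<\phi(v')$, and they give $p=\phi(h)-v'$ and $s=\phi(v')-h$. The equation $\phi(h)=v+p$ then says that $v=v'$.

(2) Let $F,F'>0$ be the contributions of the two classes to the right-hand side of (E3). In view of (1), the new equations $\phi(v')=s+F'$ and $\phi(v)=h+F$ say that $h=F'$ and $\phi(v)=F+F'$. The latter is the old equation of $v$. The other old equations are unchanged, because $v'=v$. Conversely, in an old solution we have $F'<\phi(v)$, so by (1) it extends uniquely, with $v'=v$ and $h=F'$.
\end{proof}

If the second class consists of one edge, the operation replaces that edge by a path of length six. So the length of a path through vertices of degree two essentially matters only modulo five.

\begin{example}\rm
Take a cycle of length ten and join two opposite vertices $v,v'$ by an edge. In a solution, Lemma~\ref{lem:split}(1) applied to both halves of the cycle gives $v=v'$. Adding the equations of $v$ and $v'$ then gives $2\phi(v)=2\phi(v)+2v$, which is impossible. So vertices of degree one are not the only obstacle to realisability.
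\end{example}

\begin{definition}
A symmetric network is {\em thin} if it is bipartite and every argument has two or three attackers.
\end{definition}

\begin{lemma}\label{lem:thin}
Let $G$ be a multigraph with all degrees at least two, and let $g\geq1$. There is a thin network $G'$ of girth at least $g$, containing the vertices of $G$, whose solutions restrict bijectively to those of $G$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:split}(2) splits a vertex of degree $d\geq4$ into vertices of degrees $d-1$ and $3$, joined by a path. Repeat this until all degrees are two or three. Then use the same lemma to replace every edge by a path of length $1+5j$, for one fixed odd $j$. This length is even, so the result is a simple bipartite graph. Its girth is at least $g$ if $j$ is large.
\end{proof}

\paragraph{Summary of this section.}
Realisability depends only on the undecided subgraph. If each of its components contains at most one cycle, Lemma~\ref{lem:easy} settles the matter: the labelling is realisable exactly when each component is a single edge or a cycle. For the general case we may work with multigraphs and make them thin afterwards.

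\section{Simulating signed networks}

All terms on the right of (E3) are positive, and every vertex has the same nonlinear term on the left. We now introduce a more flexible kind of network and translate it back into multigraphs.

\begin{definition}
A {\em signed network} $\CN$ consists of a finite set of nodes, each declared {\em ordinary} or {\em linear}, and a symmetric integer matrix $Q$ of weights with zero diagonal. Negative weights are allowed only between two linear nodes. A {\em solution} is a vector $t$ of positive reals such that
\[
\sum_uQ_{vu}t_u=
\begin{cases}
\phi(t_v)&\mbox{if $v$ is ordinary,}\\
0&\mbox{if $v$ is linear.}
\end{cases} \tag{E4}
\]
We write $Q^+_{vu}=\max(Q_{vu},0)$ and $Q^-_{vu}=\max(-Q_{vu},0)$.
\end{definition}

Here is the idea of the translation. Suppose that a vertex $a$ is connected by a bridge to a set of vertices of total strength $c$. The bridge contributes $\phi(a)-c$ to the equation of $a$. The nonlinear term cancels, and what remains says that the other neighbours of $a$ contribute $c$. If two vertices are connected to the same set, subtracting their equations eliminates $c$ and produces negative coefficients. The difficulty is that the vertices of this set must satisfy their own equations too.

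\begin{construction}\label{con:G}\rm
Let $\CN$ be a signed network and let $M,K,m$ be positive integers. To {\em join two sets $q$ times} means to put $q$ edges between each vertex of the first and each vertex of the second. The multigraph $G(\CN)$ is built as follows.
\begin{enumerate}
\item An ordinary node $v$ is kept as a vertex. We put $Y_v=\{v\}$.
\item A linear node $v$ is replaced by three sets $Y_v,Z_v,W_v$ of $K$ new vertices each, and a set $C_v$ of $m$ new vertices. We join $W_v$ and $Y_v\cup Z_v$ $M$ times. For each $a\in Y_v\cup Z_v\cup W_v$ we add a new path $a,p_a,r_a,s_a$ and join $\{s_a\}$ and $C_v$ once.
\item For each unordered pair with $Q_{uv}=q>0$, we join $Y_u$ and $Y_v$ $q$ times.
\item For each unordered pair with $Q_{uv}=-q<0$, we join each of the pairs $(Y_u,Z_v)$, $(Z_u,Y_v)$ and $(Z_u,Z_v)$ $q$ times.
\end{enumerate}
Given strengths on $G(\CN)$, let $y_v,z_v,w_v,c_v$ be their sums over $Y_v,Z_v,W_v,C_v$.
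\end{construction}

\begin{theorem}\label{thm:sim}
For all positive integers $B,\Delta$ there are $M$, $K\geq2$ and $m$ such that the following hold for every signed network $\CN$ with $\sum_uQ^-_{vu}\leq\Delta$ for all $v$.
\begin{enumerate}
\item For every solution of $G(\CN)$, the vector $(y_v)$ is a solution of $\CN$.
\item Every solution of $\CN$ whose linear nodes have values at most $B$ is obtained in this way.
\end{enumerate}
\end{theorem}

\begin{proof}
We first eliminate the bridges. By Lemma~\ref{lem:bridge}, the equations of the vertices $p_a,r_a,s_a$ belonging to a linear node $v$ can be satisfied exactly when
\begin{equation}\label{eq:dom}
t_a<\phi(c_v)\qquad\mbox{for all }a\in Y_v\cup Z_v\cup W_v,
\end{equation}
and then $p_a=\phi(t_a)-c_v$ and $s_a=\phi(c_v)-t_a$. Substitute these values. The equations of the vertices in $Y_v$, $Z_v$, $W_v$ and $C_v$ become, respectively,
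\begin{align}
c_v&=Mw_v+\sum_uQ^+_{vu}y_u+\sum_uQ^-_{vu}z_u,\label{eq:Y}\\
c_v&=Mw_v+\sum_uQ^-_{vu}(y_u+z_u),\label{eq:Z}\\
c_v&=M(y_v+z_v),\label{eq:W}\\
\phi(t_b)&=3K\phi(c_v)-(y_v+z_v+w_v)\qquad(b\in C_v).\label{eq:C}
\end{align}
Sums involving $Q^-$ range over linear nodes. The equation of an ordinary vertex $v$ is $\phi(y_v)=\sum_uQ_{vu}y_u$, as in $\CN$. Subtracting (\ref{eq:Z}) from (\ref{eq:Y}) gives $\sum_uQ_{vu}y_u=0$. This proves the first assertion for any $M,K,m$.

\medskip\noindent{\bf Choice of the constants.}
Put $M=2\Delta$, $\phi_2=\phi(2MB)$ and $\phi_3=\phi(3MB)$, so that $\phi_2>\phi_3>0$. Choose $K\geq2$ with
\begin{equation}\label{eq:K}
3B/K<\phi_3\qquad\mbox{and}\qquad 3K(\phi_2-\phi_3)\geq6B+\ln3.
\end{equation}
Let $m$ be the least positive integer such that
\begin{equation}\label{eq:m1}
\phi(3MB/m)\geq3K\phi_3.
\end{equation}
It exists because $\phi(t)\to\infty$ as $t\to0$, and clearly $m\geq2$. Thus $6MB/m\geq3MB/(m-1)$, and minimality gives $\phi(6MB/m)<3K\phi_3$. From $1-e^{-3t}\leq3(1-e^{-t})$ we get $\phi(t)\leq\phi(3t)+\ln3$. Together with (\ref{eq:K}) this yields
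\begin{equation}\label{eq:m2}
\phi(2MB/m)<3K\phi_3+\ln3\leq3K\phi_2-6B.
\end{equation}

\medskip\noindent{\bf Extending a solution.}
Let $t$ be a solution of $\CN$ as in the second assertion, and put $y_v=t_v$ for all $v$. For each linear $v$ take a parameter $\sigma_v\in[2B,3B]$, and put
\[
z_v=\sigma_v-t_v,\qquad c_v=M\sigma_v,\qquad w_v=\sigma_v-\frac1M\sum_uQ^-_{vu}\sigma_u.
\]
We have $w_v\geq2B-3B\Delta/M=B/2$. Hence $y_v,z_v,w_v$ all lie in $(0,3B]$. Distribute each of $y_v,z_v,w_v,c_v$ evenly over its set of vertices. Then (\ref{eq:dom}) holds, since $t_a\leq3B/K<\phi_3\leq\phi(c_v)$. Equations (\ref{eq:Z}) and (\ref{eq:W}) hold by definition. Equation (\ref{eq:Y}) and the equations of the ordinary vertices follow because $t$ solves $\CN$.

It remains to choose $\sigma$ so that (\ref{eq:C}) holds. This asks for a common zero of the continuous functions
\[
H_v(\sigma)=\phi(M\sigma_v/m)-3K\phi(M\sigma_v)+\sigma_v+w_v(\sigma).
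\]
We have $0<\sigma_v+w_v\leq6B$ throughout the cube of parameters. So $H_v<0$ whenever $\sigma_v=2B$, by (\ref{eq:m2}), and $H_v>0$ whenever $\sigma_v=3B$, by (\ref{eq:m1}). Consider the map $\sigma\mapsto\sigma-H(\sigma)$ with every coordinate truncated to $[2B,3B]$. By Brouwer's theorem it has a fixed point. The signs just found exclude the boundary of the cube, and at an interior fixed point $H=0$.
\end{proof}

\paragraph{Summary of this section.}
Linear nodes with bounded values, and negative weights between them, can be used freely. The replacement for a linear node depends only on $B$ and $\Delta$, and not on the size of the network. This will keep the reductions of Section~5 linear in size.

\section{Realising semialgebraic sets}

A set is {\em semialgebraic over $\QQ$} if it is defined by a finite Boolean combination of polynomial equations and inequalities with rational coefficients. We first break such a definition into elementary steps, as is customary in universality proofs \cite{mnev,AAM}.

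\begin{definition}
A {\em basic system} has finitely many variables ranging over $(0,\infty)$ and two kinds of constraint:
\begin{enumerate}
\item $b=\phi(a)$, for each member $\{a,b\}$ of a family of disjoint pairs of variables;
\item finitely many equations $\ell=0$, where $\ell$ is a homogeneous linear form with integer coefficients.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:basic}
Let $X'\subseteq(\frac12,1)^k$ be semialgebraic over $\QQ$. There is a basic system, with distinct variables $a_1,\ldots,a_k,\eta$ among others, such that its solution set is bounded, $\eta=\ln2$ in every solution, and the values of $(e^{-a_1},\ldots,e^{-a_k})$ on its solutions form exactly $X'$.
\end{lemma}

\begin{proof}
Write $X'$ as a finite union of sets $\{f_j=0,\ g_{j1}>0,\ g_{j2}>0,\ldots\}$ given by integer polynomials. Let the integer $N$ exceed all $|g_{jl}|$ on $[\frac12,1]^k$, and put
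\[
F(x,u)=\prod_j\Big(f_j(x)^2+\sum_l\big(g_{jl}(x)-N(2u_{jl}-1)\big)^2\Big).
\]
A point $x\in(\frac12,1)^k$ lies in $X'$ if and only if $F(x,u)=0$ for some $u$ with all coordinates in $(\frac12,1)$. Write $F=F_1-F_2$, where each $F_i$ is a non-empty sum of monomials with coefficient $1$, repetitions allowed. Let $D$ bound the degrees of these monomials, and let $2^\nu$ exceed their number.

For a variable $a$ write $\hat a=e^{-a}\in(0,1)$. A pair expresses $\hat a+\hat b=1$, and a linear equation expresses the equality of two monomials. Using fresh variables $\eta',a',d,d'$ we can therefore express
\[
\begin{array}{lll}
\hat\eta=\frac12&\mbox{by}&\hat\eta+\hat\eta'=1,\quad\hat\eta=\hat\eta';\\[1ex]
\hat a>\frac12&\mbox{by}&\hat a\hat a'=\hat\eta;\\[1ex]
\hat c=\hat a+\hat b&\mbox{by}&\hat a=\hat c\hat d,\quad\hat b=\hat c\hat d',\quad\hat d+\hat d'=1.
\end{array}
\]
Represent the coordinates of $x$ and $u$ by hatted variables required to exceed $\frac12$. Introduce a hatted variable for $\hat\eta^{\nu}$ times each monomial, and one for each partial sum of $2^{-\nu}F_1$ and of $2^{-\nu}F_2$. All these quantities lie in $(0,1)$ by the choice of $\nu$. Finally, equate the two full sums.

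The pairs used are disjoint, and the system defines $X'$ as required. In every solution each hatted variable is at least $2^{-\nu-D}$; note here that $\hat a'>\frac12$, $\hat d>\hat a$ and $\hat d'>\hat b$. So the solution set is bounded.
\end{proof}

We next turn a basic system into a signed network. The obvious way to impose $\ell=0$ is a linear node whose weights are the coefficients of $\ell$. Since $Q$ is symmetric, the value of that node would enter the equations of the variables, as a Lagrange multiplier does, and would spoil the constraints $b=\phi(a)$. We use two multipliers of opposite sign instead. Convexity will then force both that $\ell=0$ and that the two cancel.

\begin{construction}\label{con:N}\rm
Let $\Sigma$ be a basic system. The signed network $\CN(\Sigma)$ has the following nodes and weights. Weights not mentioned are zero.
\begin{enumerate}
\item Each variable is a linear node.
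\item For each pair $\{a,b\}$ we put $Q_{ab}=-1$, and add ordinary nodes $a^*,b^*$ with $Q_{aa^*}=Q_{bb^*}=1$.
\item For each equation $\ell=\sum_a n_a a=0$ we add a {\em test}. It has three linear nodes $\zeta,\mu_+,\mu_-$ and four ordinary nodes $\omega_+,\omega_-,o_1,o_2$, with
\[
Q_{\mu_\pm\omega_\pm}=1,\qquad Q_{\mu_\pm\zeta}=-1,\qquad Q_{\mu_\pm a}=\mp n_a,\qquad Q_{\zeta o_1}=Q_{\zeta o_2}=1.
\]
\end{enumerate}
\end{construction}

\begin{lemma}\label{lem:test}
Every solution of $\CN(\Sigma)$ restricts to a solution of $\Sigma$. Every solution of $\Sigma$ extends to a solution of $\CN(\Sigma)$ in which all nodes of all tests have the value $\ln2$.
\end{lemma}

\begin{proof}
The equations (E4) of the nodes $\mu_\pm$, $\omega_\pm$, $o_i$ and $\zeta$ of a test say, in this order,
\[
\omega_\pm=\zeta\pm\ell,\qquad\mu_\pm=\phi(\omega_\pm),\qquad o_i=\phi(\zeta),\qquad\mu_++\mu_-=o_1+o_2.
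\]
Together they give
\[
\phi(\zeta+\ell)+\phi(\zeta-\ell)=2\phi(\zeta).
\]
As $\phi$ is strictly convex, $\ell=0$, and therefore $\mu_+=\mu_-$. Conversely, if $\ell=0$, the value $\ln2$ at all seven nodes satisfies their equations. Whenever these equations hold, the test contributes $n_a(\mu_--\mu_+)=0$ to the equation of each variable $a$.

Thus the equation of an unpaired variable reads $0=0$. For a pair $\{a,b\}$, the equation of $a^*$ gives $a^*=\phi(a)$, and the equation of $a$ reads $\phi(a)-b=0$. The equations of $b^*$ and $b$ give the equivalent condition $\phi(b)-a=0$.
\end{proof}

\begin{theorem}\label{thm:univ}
Let $k,g\geq1$ and $X\subseteq(0,1)^k$. The following are equivalent.
\begin{enumerate}
\item $X$ is semialgebraic over $\QQ$.
\item There is a finite network with distinct arguments $s_1,\ldots,s_k$ such that
\[
X=\{(P(s_1),\ldots,P(s_k))\mid P\mbox{ is an undecided Method 1 probability}\}.
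\]
\item There is such a network which is symmetric, bipartite and of girth at least $g$, and in which every argument has two or three attackers.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (3) implies (2). By the Tarski--Seidenberg theorem, projections of sets semialgebraic over $\QQ$ are again such sets, so (2) implies (1).

Assume (1). Apply Lemma~\ref{lem:basic} to the image $X'$ of $X$ under $x_i\mapsto(1+x_i)/2$, and let $\Sigma$ be the resulting system. The variables of $\CN(\Sigma)$ are linear nodes, so we still have to display the coordinates $x_i$ on ordinary ones. For each $i$, add a path
\[
a_i,\ h_i,\ p_i,\ r_i,\ s_i,\ h_i',\ \eta
\]
with five new ordinary nodes and all weights $1$, and subtract $1$ from the weight between $a_i$ and $\eta$. Call the result $\CN$.

By Lemma~\ref{lem:bridge}, the equations of $p_i,r_i,s_i$ are solvable exactly when $h_i'<\phi(h_i)$, and they give $p_i=\phi(h_i)-h_i'$ and $s_i=\phi(h_i')-h_i$. The equations of $h_i$ and $h_i'$ then say that $h_i'=a_i$ and $h_i=\eta$. Consequently the terms added to the equations of $a_i$ and $\eta$, namely $h_i-\eta$ and $h_i'-a_i$, are zero. So the solutions of $\CN$ correspond to the solutions of $\CN(\Sigma)$ with all $a_i<\phi(\eta)$. These inequalities hold automatically, since $\eta=\ln2$ and $e^{-a_i}>\frac12$. Moreover $s_i=\phi(a_i)-\ln2$, so the probability corresponding to the strength $s_i$ is
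\[
1-e^{-s_i}=1-2(1-e^{-a_i})=2e^{-a_i}-1.
\]
By Lemmas~\ref{lem:basic} and~\ref{lem:test}, the vector of these $k$ numbers lies in $X$ for every solution of $\CN$. By the same lemmas there is an integer $B$ such that every point of $X$ comes from a solution whose linear nodes are at most $B$.

Apply Theorem~\ref{thm:sim} with this $B$ and a large enough $\Delta$. The nodes $s_i$ are ordinary, so they are vertices of $G(\CN)$, and their probabilities in its solutions range exactly over $X$. Every ordinary node of $\CN$ has either two neighbours or a linear neighbour. Since $K\geq2$, all degrees in $G(\CN)$ are at least two. Lemma~\ref{lem:thin} now gives (3).
\end{proof}

\begin{example}\rm
Take $X=\{\alpha\}$, where $\alpha\in(0,1)$ is algebraic. We obtain a thin network whose grounded labelling is realisable, and in which every realisation gives one particular argument the probability $\alpha$. The set $X$ need not be closed or connected. For instance, the possible values of an argument can be all the numbers in $(0,1)$ except $1/\sqrt2$.
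\end{example}

\section{Deciding realisability}

The class $\ER$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP; see \cite{SCM} for a survey. We use the following result \cite[Theorem 7 of the arXiv version]{AAM}: it is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[\frac12,2]$.

Theorem~\ref{thm:univ} gives no bound on the size of the network. We get one by using only finitely many fixed sets as building blocks.

\begin{lemma}\label{lem:red}
Fix a finite family $\Gamma$ of relations on $[-2,2]$, each semialgebraic over $\QQ$. From a list of $n$ constraints, each applying a relation of $\Gamma$ to a tuple of variables, one can compute in polynomial time a thin network with $O(n)$ arguments whose grounded labelling is realisable if and only if the list is satisfiable.

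If the occurrences of each variable are confined to two consecutive constraints, the pathwidth of the network is bounded in terms of $\Gamma$ alone.
\end{lemma}

\begin{proof}
The map $x\mapsto(x+12)/16$ takes $[-2,2]$ into $(\frac12,1)$. For the image of each relation fix, once and for all, a basic system given by Lemma~\ref{lem:basic}. Take a separate copy of the appropriate system for each constraint. Whenever $a$ and $a'$ stand for consecutive occurrences of the same variable in the list, add the equation $a-a'=0$. The resulting basic system $\Sigma$ is solvable exactly when the list is satisfiable.

Each variable of $\Sigma$ occurs in at most two of the added equations. Hence the sums $\sum_u|Q_{vu}|$ in $\CN(\Sigma)$ are bounded in terms of $\Gamma$, and so are the values in the solutions of $\Sigma$. We can thus use Theorem~\ref{thm:sim} with $M,K,m$ depending only on $\Gamma$. By that theorem and Lemma~\ref{lem:test}, $G(\CN(\Sigma))$ has a solution exactly when $\Sigma$ does. This multigraph has $O(n)$ vertices, and its degrees are bounded and at least two. Apply the proof of Lemma~\ref{lem:thin} with $j=1$. This adds a bounded number of vertices for each old one.

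For the last assertion, divide the nodes of $\CN(\Sigma)$ into blocks $V_1,\ldots,V_n$, one for each constraint. Put the test of an added equation into the block of the earlier occurrence. Put every vertex created by Construction~\ref{con:G} or Lemma~\ref{lem:split}(2) into the block of the node or vertex it comes from. The blocks have bounded size, and under the stated hypothesis each edge lies within one block or joins consecutive blocks. The sets $V_i\cup V_{i+1}$ then form a path decomposition of bounded width.
\end{proof}

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item Deciding whether a complete labelling of a finite network is realisable is $\ER$-complete. It remains so for the grounded labelling of a thin network.
\item There is a constant $w$ such that the problem is NP-hard for the grounded labelling of a thin network of pathwidth at most $w$.
\end{enumerate}
\end{theorem}

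\begin{proof}
(1) The equations (E2), together with the conditions imposed by the labels, form an existential sentence of polynomial length. For hardness, apply Lemma~\ref{lem:red} to the relations $x=1$, $x+y=z$ and $xy=1$ on $[\frac12,2]$.

(2) We reduce from the NP-complete problem {\sc Partition} \cite{karp}: given positive integers $n_1,\ldots,n_q$ in binary, are there signs with $\sum\pm n_i=0$? Let $\beta$ be least with $2^\beta>\sum n_i$. We use a sequence of states $(s,r)\in[-2,2]^2$, each with its own two variables, and require the first state to be $(0,0)$. For each $i$ in turn, we run through the $\beta$ binary digits $b$ of $n_i$, least significant first, and relate each state to the next by
\[
s'=s,\qquad r'=(r+b)/2.
\]
After these steps $r=n_i/2^\beta$. We then make one step with
\[
(s'-s)^2=r^2,\qquad r'=0.
\]
The last state is required to have $s=0$. For any choice of signs all values stay in $[-1,1]$, so the list is satisfiable exactly when suitable signs exist. It uses five fixed relations, and each variable is confined to two consecutive constraints. Lemma~\ref{lem:red} applies.
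\end{proof}

The mixture of degrees is essential. By Lemma~\ref{lem:easy}, the grounded labelling is always realisable if all degrees are two, or if all degrees are three.

\begin{corollary}
For arbitrary finite networks, it is $\ER$-complete to decide whether a given argument fails to be \inc\ under some Method~1 probability. Thus sceptical acceptance under Method~1 is complete for the complementary class $\forall\mathbb{R}$.
\end{corollary}

\begin{proof}
Membership is clear. Given a thin network on $S$, add one-way attacks as follows. Each $v\in S$ attacks a new argument $\bar v$, all the $v$ and $\bar v$ attack a new argument $f$, and $f$ attacks a new argument $z$. The Method~1 probabilities of the new network are the unique extensions of those of the old one, and
\[
P(z)=1-\prod_{v\in S}P(v)(1-P(v)).
\]
So $P(z)<1$ exactly when $P$ is undecided on $S$.
\end{proof}

Although bounded pathwidth does not make realisability easy, a small number of cycles does. The {\em cyclomatic number} of a graph is the number of edges, minus the number of vertices, plus the number of components.

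\begin{theorem}\label{thm:alg}
Let $\lambda$ be a complete labelling of a symmetric network with $n$ arguments, and let $\kappa$ be the cyclomatic number of its undecided subgraph. Realisability of $\lambda$ can be decided in time $2^{O(\kappa)}+n^{O(1)}$. Unless the Exponential Time Hypothesis fails, it cannot be decided in time $2^{o(\kappa)}n^{O(1)}$, even for the grounded labelling of a thin network.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:und} we pass to the undecided subgraph, which has no isolated vertex. By Lemma~\ref{lem:easy} we may discard components which are single edges or cycles, and answer ``no'' if a vertex of degree one remains. If nothing remains we answer ``yes''.

Otherwise all degrees $d_v$ are at least two and $\sum_v(d_v-2)\leq2\kappa$. The vertices of degree at least three therefore have total degree at most $6\kappa$. So the edges form at most $3\kappa$ paths, possibly closed, which run between such vertices through vertices of degree two. By Lemma~\ref{lem:split}(2), any of these paths of length at least eight can be shortened by five without affecting solvability. This leaves at most $21\kappa$ edges. Splitting the vertices of large degree gives an equivalent graph with $O(\kappa)$ vertices and degrees at most three.

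The equations (E2) now have degree at most three. Express $0<P(v)<1$ by $P(v)(1-P(v))u_v^2=1$ with a new variable $u_v$. Summing the squares of all the equations gives one integer polynomial of degree at most eight in $O(\kappa)$ variables. The existence of a real zero of a polynomial of degree $d\geq2$ in $N$ variables, with $\tau$-bit coefficients, can be decided in time $\tau^{O(1)}d^{O(N)}$ \cite{renegar}. This gives the upper bound.

Under the Exponential Time Hypothesis, 3-SAT with $q$ clauses cannot be decided in time $2^{o(q)}$ \cite{IPZ}. Apply Lemma~\ref{lem:red} to the relations on $\{0,1\}$ defined by clauses of at most three literals. The resulting thin network has $O(q)$ arguments, and hence $\kappa=O(q)$.
\end{proof}

\section{Comparison with the literature}

The closest work is that of Gabbay \cite{gabbay} and of Gabbay and Rodrigues \cite{GR,GR2}. It supplies the equations, the inclusions recalled in Section~1, and examples of labellings which are not realisable. Section~4 of \cite{GR} shows that any complete labelling can be had at the price of an arbitrarily small error in the equations. By compactness, the labelling is realisable exactly when the undecided values can be kept away from $0$ and $1$ as the error tends to zero. Theorem~\ref{thm:hard} says that it is $\ER$-complete to tell whether this can be done. We know of no earlier hardness or universality theorem for these equations on symmetric networks.

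Under Dung's semantics, symmetry \cite{CDM}, bipartiteness and bounded treewidth \cite{dunne} are each enough to make the usual acceptance problems tractable, and checking that a labelling is complete is easy on any network. Checking that it is realisable is NP-hard under all three restrictions together.

Other probabilistic semantics lead to different questions. Thimm's conditions \cite{thimm}, like Method~2, are linear in the distribution, so their solution sets are polytopes. K\"afer et al.\ \cite{kaefer} compare a range of further constraints on distributions, and \cite{game} derives semantics from the equilibria of a game attached to the network. In the external view, where the network itself is random, the known hardness results concern counting \cite{FFP}. In our problem the input is a single graph and contains no numbers.

Universality theorems go back to Mn\"ev \cite{mnev}. Near relatives of Theorem~\ref{thm:univ} are Datta's theorem on totally mixed Nash equilibria \cite{datta}, which also concerns independent probabilities strictly between $0$ and $1$, and the realisation of compact planar semialgebraic sets by guard positions in \cite{AAM}. In a game, polynomials can be written into the payoffs, and one player can depend on another without the converse. Neither device is available here, and Theorem~\ref{thm:sim} and Lemma~\ref{lem:test} take their place. The topology of fixed-point sets has also been studied recently for a different system on graphs, binary belief propagation \cite{watanabe}.

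Nahm's equations are mostly studied for positive definite matrices, where the solution in the open cube is unique \cite{nahm,zagier}. The conservation law of Remark~\ref{rem:cons} and the periodicity behind Lemmas~\ref{lem:bridge} and~\ref{lem:split} come from that theory. Related moves which trade edges for extra vertices appear in the work of Ekholm, Kucharski and Longhi on symmetric quivers \cite{EKL}. In this language, Theorem~\ref{thm:univ} says that the solutions of Nahm's equations in the open cube are universal already for symmetric $0$--$1$ matrices with at most three ones in each row.

\section{Conclusions}

Our method has two steps. We first encode a problem in a signed network, where the weights are still symmetric but convexity lets us impose equations without side effects. We then translate the signed network into an ordinary graph, node by node. The outcome is that mutual attack and independence suffice to express every condition on undecided probabilities that is semialgebraic over $\QQ$.

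The results have limits. Theorem~\ref{thm:univ} describes the values of selected arguments under the all-undecided labelling; the same network has other Method~1 probabilities, among them its stable labellings. The constants in Theorem~\ref{thm:sim} are very large, and we have not tried to optimise them or the pathwidth bound that depends on them. We leave two questions open.
\begin{enumerate}
\item Does universality hold for planar symmetric networks?
\item Is realisability on symmetric networks of bounded treewidth $\ER$-complete, and what is the least treewidth at which it is NP-hard?
\end{enumerate}

\end{document}
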